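# Beyond Fréchet Bounds: Sharp Bounds on Positive and Negative Causal Contributions under Stochastic Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

An average causal effect is the difference between what some individuals gain and what others lose. For a pair of stochastic interventions, Kawakami and Tian (2026) measure these two parts by P-CPICE and N-CPICE. They prove sharp lower bounds, and give Fréchet upper bounds whose sharpness they leave open. In this paper, we determine the sharp upper bounds for every coupling of the interventions. We characterize the couplings for which the Fréchet bound is always sharp, and those for which a smaller closed-form bound is always sharp. In particular, the Fréchet bound is sharp for shifts, but fails to be sharp for all overlapping independent interventions on a continuous treatment with nondegenerate outcomes. Once pairs of identical treatments are removed, the Fréchet interval is at most twice as wide as the sharp interval, and the constant two is optimal. A reduction from Unique Games shows that guaranteeing any factor below 3/2 is NP-hard.

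**Keywords:** Causal effect heterogeneity · Stochastic interventions · Sharp bounds

## 1 Introduction

The joint distribution of potential outcomes is unobserved, so individual gains and losses can usually only be bounded. With two treatment levels, the expected gain is largest when the subjects' ranks at one level are the reverse of their ranks at the other. With more levels, such reversals may contradict each other. If ranks are reversed between doses 1 and 2, and again between doses 2 and 3, then they agree at doses 1 and 3.

Kawakami and Tian (2026) bound the expected gain (P-CPICE) and loss (N-CPICE) under two stochastic interventions by averaging the two-level bounds over pairs of doses. Their upper bounds are valid, but they do not claim that any single causal model comes close to them.

In this paper, we settle this question. First, we determine both endpoints of the identified set for an arbitrary coupling of the interventions. The treatment may be discrete, continuous, or vector-valued. We also find the worst-case ratio between the Fréchet width and the sharp width.

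Next, we give necessary and sufficient conditions on the coupling for each of two explicit formulas to be the sharp bound for all outcome distributions. We apply them to deterministic policies and to independent interventions.

Finally, we prove that the general sharp bound is hard even to approximate, and we revisit the medical example of Kawakami and Tian (2026). Appendix A tabulates the results, Appendix B treats estimation, and Appendix C contains the proofs.

## 2 Notation and Background

We write $\mathbb I$ for an indicator, $t_+=\max\{t,0\}$, and $[k]=\{1,\dots,k\}$. The treatment domain $\Omega_X$ is a Borel subset of $\mathbb R^p$. Integrals in $y$ run over $\mathbb R$.

**Structural causal models.** We consider structural causal models (SCMs; Pearl, 2009) with measurable equations
$$Y:=f_Y(X,W,U_Y),\qquad X:=f_X(W,U_X),\qquad W:=f_W(U_W).$$
We fix a covariate value $w$ and condition on it throughout. Let $F_x(y)=\mathbb P(Y<y\mid X=x,W=w)$, and let $Q_x$ be the corresponding quantile function. The interventions $(X^{\pi_0},X^{\pi_1})$ have joint law $\kappa$ with marginals $\pi_0,\pi_1$. We put $\mu=(\pi_0+\pi_1)/2$.

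**Assumption 1 (Conditional exogeneity).** $Y_x\perp\!\!\!\perp X\mid W$ for every $x\in\Omega_X$.

As is implicit in Kawakami and Tian (2026), we restrict attention to treatment levels at which $F_x$ is identified. Thus $Y_x$ has CDF $F_x$.

**Assumption 2 (Integrability).** $\int\mathbb E|Y_x|\,\mu(dx)<\infty$.

**Causal effect measures.** Kawakami and Tian (2026) define
$$\text{P-CPICE}=\int\mathbb E(Y_{x_1}-Y_{x_0})_+\,d\kappa,\qquad \text{N-CPICE}=\int\mathbb E(Y_{x_0}-Y_{x_1})_+\,d\kappa,$$
where $\mathbb E(Y_{x_1}-Y_{x_0})_+=\int\mathbb P(Y_{x_0}<y\le Y_{x_1})\,dy$. The difference of the two measures is the average effect CPICE, which is identified and which we denote by $\Delta$. It therefore suffices to bound P-CPICE.

**Existing bounds.** Define
$$\ell(x_0,x_1)=\int(F_{x_0}-F_{x_1})_+\,dy,\qquad u(x_0,x_1)=\int\min\{F_{x_0},1-F_{x_1}\}\,dy.$$
The bounding theorem of Kawakami and Tian (2026) integrates the Fréchet inequalities to obtain
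$$L:=\int\ell\,d\kappa\ \le\ \text{P-CPICE}\ \le\ U:=\int u\,d\kappa. \tag{1}$$
Their bounds on N-CPICE are $L-\Delta$ and $U-\Delta$. They prove that $L$ is always sharp, and that $U$ is sharp for a contrast of two fixed levels.

**Optimal transport.** For finitely many treatments, Gao et al. (2024) express identified sets through multi-marginal transport. Its duality theory is classical (Kellerer, 1984), and Ji et al. (2023) use transport duality for causal bounds. For a continuum of treatments, Balakrishnan et al. (2023), building on Pass (2013), find the *smallest* quadratic effect, which occurs when ranks are preserved. Chaoge et al. (2026) bound probabilities of causation for a binary treatment and a continuous outcome. These results do not give the *largest* effect over a continuum of treatments.

## 3 Sharp Bounds on P-CPICE and N-CPICE

In this section, we allow an arbitrary coupling $\kappa$.

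### 3.1 Compatible processes

By a *family* we mean a measurable collection of CDFs $(F_x)_{x\in\Omega_X}$ satisfying Assumption 2.

**Definition 1 (Compatible process).** A jointly measurable process $Z=(Z_x)$ is *compatible* with a family $F$ if each $Z_x$ has CDF $F_x$. We set
$$\Psi(Z)=\int\mathbb E(Z_{x_1}-Z_{x_0})_+\,d\kappa,\qquad S=S(F)=\sup\{\Psi(Z):Z\text{ compatible with }F\}.$$

We use the distances
$$\|Z-Z'\|=\int\mathbb E|Z_x-Z'_x|\,\mu(dx),\qquad D(F,G)=\iint|F_x-G_x|\,dy\,\mu(dx).$$

**Lemma 2 (Change of marginals).** *Let $Z$ be compatible with a family $G$. On an extended probability space there is a jointly measurable process $R$ with uniform marginals such that $Z'_x=Q_x(R_x)$ is compatible with $F$ and $\|Z-Z'\|=D(F,G)$. If $Z$ is constant on a set of treatments, so is $R$. Moreover, $|S(F)-S(G)|\le2D(F,G)$.*

### 3.2 The identified set

For a $\mu$-integrable Borel function $f:\Omega_X\to\mathbb R$, let
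$$J(f)=\tfrac12\int|f(x_1)-f(x_0)|\,d\kappa.$$

Let $\mathcal C_n$ be the partition of $\Omega_X$ given by the dyadic cubes of side $2^{-n}$ in $[-n,n)^p$ and one remainder cell. For its cells $C_i$ of positive $\mu$-measure, put $\mu_i=\mu(\cdot\mid C_i)$, $\bar F_i=\int F_x\,d\mu_i$, and $\kappa_{ij}=\kappa(C_i\times C_j)$. Define
$$V_n=\sup\Big\{\sum_{i,j}\kappa_{ij}\,\mathbb E(\zeta_j-\zeta_i)_+:\ \zeta_i\text{ has CDF }\bar F_i\text{ for all }i\Big\}.$$

**Theorem 3 (Sharp bounds).** *Under Assumptions 1 and 2, the identified set of (P-CPICE, N-CPICE) consists of the pairs $(t,t-\Delta)$, where $t$ ranges over either $[L,S]$ or $[L,S)$. The upper endpoint is*
$$S=\frac\Delta2+\min_{\|\lambda\|_\infty\le1}\ \sup_f\left\{J(f)+\iint\lambda(x,y)\big[F_x(y)-\mathbb I(f(x)<y)\big]\,dy\,\mu(dx)\right\}. \tag{2}$$
*Moreover, $S=\lim_{n\to\infty}V_n$.*

Thus every multiplier $\lambda$ gives a valid upper bound, and one of them gives the sharp bound. Examples 1 and 2 below show that both forms of the interval occur.

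Requiring smooth individual dose–response curves does not lower the bound.

**Proposition 4.** *If $(x,r)\mapsto Q_x(r)$ extends to a smooth function on $\mathbb R^p\times(0,1)$, then $S$ is also the supremum of $\Psi$ over compatible processes with smooth paths.*

### 3.3 Comparison with the Fréchet bound

A pair with $x_0=x_1$ has no causal effect, although it contributes to $U$. Let $\kappa^\circ$ be the restriction of $\kappa$ to $\{x_0\ne x_1\}$, and define
$$U^\circ=\int u\,d\kappa^\circ,\qquad \iota(x_0,x_1)=\int F_{x_0}(1-F_{x_1})\,dy,\qquad I=\int\iota\,d\kappa^\circ.$$
Here $\iota$ is the expected gain when the two outcomes are independent.

**Theorem 5 (Factor two).** *Under Assumptions 1 and 2,*
$$\max\Big\{I,\ \frac{L+U^\circ}{2}\Big\}\ \le\ S\ \le\ U^\circ.$$
*In particular, $U^\circ-L\le2(S-L)$. No smaller constant is valid, even for continuous treatments and outcomes.*

We now determine when $S$ equals $U^\circ$ or $I$.

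**Definition 6 (Types of couplings).** We call $\kappa$

1. *almost bipartite* if $\beta:=\inf_c\kappa^\circ\{c(x_0)=c(x_1)\}=0$, where $c$ ranges over Borel maps $\Omega_X\to\{0,1\}$;
2. *of positive type* if $\int g(x_0)g(x_1)\,d\kappa^\circ\ge0$ for every bounded Borel $g$.

For example, two interventions that are conditionally i.i.d. given a latent variable, and almost surely distinct, have a coupling of positive type.

**Theorem 7 (Characterization of sharpness).** *Under Assumptions 1 and 2, the following hold.*

*(i) If $\kappa$ is almost bipartite, then $S=U^\circ$ for every family $F$. Otherwise, $S<U^\circ$ whenever the $F_x$ are continuous and have a common median.*

*(ii) If $\kappa$ is of positive type, then $S=I$ for every family $F$. Otherwise, $S>I$ whenever all $F_x$ equal one nondegenerate CDF.*

**Remark.** Part (i) with $\kappa=\delta_{(0,1)}$ recovers the binary-treatment sharpness result of Kawakami and Tian (2026). Part (ii) parallels the optimality of independence in infinite-body transport (Cotar et al., 2015; Petrache, 2015). There, the variables are exchangeable and positivity is a property of the cost. Here, the marginals are arbitrary and positivity is a property of $\kappa$.

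## 4 Sharp Bounds for Deterministic and Independent Interventions

In this section, we apply these criteria to two standard classes of couplings.

### 4.1 Deterministic policies

**Theorem 8.** *Let $X^{\pi_1}=T(X^{\pi_0})$ for a Borel map $T:\Omega_X\to\Omega_X$. Suppose that $\pi_0$ gives no mass to the points on cycles of $T$ of odd length at least three. Under Assumptions 1 and 2,*
$$S=\int_{\{T(x)\ne x\}}u(x,T(x))\,\pi_0(dx).$$
*This covers every nondecreasing policy for a scalar treatment. For a scalar shift by $d\ne0$, we have $S=U$, and the bound is attained.*

**Example 1 (Shift).** Let every $F_x$ be the standard normal CDF $\Phi$. For a shift by $d$, the identified set of P-CPICE is $[0,\sqrt{2/\pi}]$. The upper endpoint is attained by
$$Y:=U_1\cos(\pi X/d)+U_2\sin(\pi X/d)$$
with independent standard normal $U_1,U_2$, because then $Y_{x+d}=-Y_x$.

### 4.2 Independent interventions

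Let $p_j=d\pi_j/d\mu$, and define the overlap measure $h$ by $dh=\sqrt{p_0p_1}\,d\mu$.

**Theorem 9.** *Let $\kappa=\pi_0\otimes\pi_1$ with $\pi_0$ atomless. Under Assumptions 1 and 2,*
$$S\le U-\iint(u-\iota)(x_0,x_1)\,h(dx_0)\,h(dx_1). \tag{3}$$
*If $\pi_0=\pi_1$, equality holds and*
$$S=\int\bar F(1-\bar F)\,dy,\qquad\text{where }\bar F=\int F_x\,\pi_0(dx).$$
*If no $F_x$ is a point mass, then $S=U$ if and only if $\pi_0$ and $\pi_1$ are mutually singular.*

For unequal overlapping marginals, we do not claim equality in (3). Appendix B gives computable brackets that converge to $S$ when both marginals are atomless.

**Example 2 (Gaussian interventions).** Let $F_x=\Phi$, and let $\kappa$ be standard bivariate normal with correlation $\rho\in[0,1)$. Mehler's formula gives
$$\int g(x_0)g(x_1)\,d\kappa=\sum_{j\ge0}\rho^j\hat g_j^2,$$
where $\hat g_j$ are the orthonormal Hermite coefficients of $g$. By Theorem 7(ii), $S=1/\sqrt\pi\approx0.564$, whereas $U=\sqrt{2/\pi}\approx0.798$.

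For $\rho>0$, the sum is positive unless $g=0$ almost everywhere. The function $g_y$ in Eq. (7) of Appendix C never vanishes here, so $S$ is not attained. The identified set is then $[0,1/\sqrt\pi)$.

**Example 3 (Worst case).** Let the interventions be independent and uniform on $[0,1]$. Let every outcome be uniform on $[0,\delta]\cup[1,1+\delta]$, where $0<\delta<1$. Then $L=0$ and $U^\circ=U=1/2$, while Theorem 9 gives $S=1/4+\delta/12$. The ratio of the widths tends to two as $\delta\to0$.

## 5 Hardness of the Sharp Bound

Altschuler and Boix-Adserà (2021) use Max-Cut to show that solving multi-marginal transport to high accuracy is hard. In our setting, fair binary outcomes make $S$ proportional to the maximum cut of $\kappa$. Max-Cut hardness (Khot et al., 2007), combined with the theorem quoted next, therefore excludes approximation factors below about $1.138$. Unequal marginals allow a larger gap.

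A *unique game* is a bipartite graph with a label set $[K]$ and a permutation $\sigma_e$ of $[K]$ on each edge $e=(a,v)$. A labeling $\Lambda$ satisfies $e$ if $\Lambda(v)=\sigma_e(\Lambda(a))$. The *value* is the largest fraction of edges satisfied by a labeling. The following statement was conjectured by Khot (2002) and is Theorem 1.1 of the preprint OpenAI (2026).

> For every $\eta\in(0,1/2)$ there is a $K$ for which it is NP-hard to distinguish unique games of value at least $1-\eta$ from those of value at most $\eta$.

Only the next theorem depends on this statement.

**Theorem 10.** *For every $\varepsilon\in(0,1/6)$, it is NP-hard to distinguish*
$$S\ge(1-\varepsilon)U\qquad\text{from}\qquad S\le(2/3+\varepsilon)U,$$
*even when $L=0<U$ and $\kappa^\circ=\kappa$. This holds for finitely many treatments and binary outcomes. It also holds when $\kappa$ is a finite mixture of shift couplings of uniform distributions and the outcome densities are piecewise constant.*

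Hence, unless P = NP, no polynomial-time method always returns a valid interval within a fixed factor below $3/2$ of the sharp width.

## 6 Application to the Medical Cost Example

Kawakami and Tian (2026) study medical expenses when BMI is raised by 3. They report estimated upper bounds of \$2,445 for P-CPICE and \$2,087 for N-CPICE, against an estimated CPICE of \$357.

We do not re-estimate these numbers. By Theorem 8, the population bounds that they estimate are attained, simultaneously, by an SCM that reproduces the observed distribution. Narrowing these population bounds therefore requires further covariates or assumptions.

## 7 Conclusion

We have determined the sharp upper bounds on P-CPICE and N-CPICE for every coupling. The Fréchet formula, with the diagonal removed, is sharp for all outcome distributions exactly when the coupling is almost bipartite. The independence formula has this property exactly when the coupling is of positive type. The best worst-case factor achievable in polynomial time lies between $3/2$ and $2$ unless P = NP, and we leave its exact value open.

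## Appendix A: Summary Table of Sharp Upper Bounds

| Coupling | Kawakami and Tian (2026) | This paper |
|---|---|---|
| Two fixed levels | $S=U$ | Special case of Theorem 7 |
| Shift | $S\le U$ | $S=U$, attained |
| Almost bipartite | $S\le U$ | $S=U^\circ$ |
| Positive type | $S\le U$ | $S=I$ |
| Independent, atomless, overlapping | $S\le U$ | Eq. (3); $S<U$ for nondegenerate outcomes |
| Arbitrary | $S\le U$ | Eq. (2); $(L+U^\circ)/2\le S\le U^\circ$ |

The bounds on N-CPICE follow by subtracting $\Delta$.

## Appendix B: Estimation Methods

Let $F^n$ be the family equal to $\bar F_i$ on $C_i$, with a point mass at zero on null cells. Put $\kappa^n=\sum_{i,j}\kappa_{ij}\,\mu_i\otimes\mu_j$, and define
$$e_n=D(F,F^n),\qquad t_n=\sup_A|\kappa(A)-\kappa^n(A)|+\sum_i\kappa_{ii}.$$

**Proposition 11.** *Suppose that the outcome lies in $[a,b]$. Then*
$$V_n-2e_n\le S\le V_n+(b-a)t_n.$$
*Both ends converge to $S$ if $\mu$ is atomless and $\kappa\ll\mu\otimes\mu$, as for independent atomless interventions. For any estimated family $\hat F$ supported on $[a,b]$,*
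$$|S(\hat F)-S(F)|\le2(b-a)\sup_{x,y}|\hat F_x(y)-F_x(y)|.$$

The plug-in estimator of the sharp bound thus inherits the uniform rate of the CDF estimator. Rounding the outcome to a grid of mesh $\delta$ turns $V_n$ into a finite linear program. By Lemma 2, this changes its value by at most $2\delta$.

## Appendix C: Proofs

Let $Z,Z'$ be processes on one probability space, compatible with $G$ and $F$. The triangle inequality and the identity $|a-b|=\int|\mathbb I(a<y)-\mathbb I(b<y)|\,dy$ give
$$|\Psi(Z)-\Psi(Z')|\le2\|Z-Z'\|,\qquad |\mathbb EJ(Z)-\mathbb EJ(Z')|\le\|Z-Z'\|,\qquad D(F,G)\le\|Z-Z'\|. \tag{4}$$
Also $0\le\ell\le\iota\le u\le\mathbb E|Y_{x_0}|+\mathbb E|Y_{x_1}|$, so these functions are integrable under $\kappa$ and under $\mu\otimes\mu$.

### Proof of Lemma 2

Take a uniform variable $V$ independent of $Z$, and put
$$R_x=G_x(Z_x)+V\{G_x(Z_x+)-G_x(Z_x)\}.$$
This is the distributional transform (Rüschendorf, 2009): $R_x$ is uniform, and $Z_x=Q^G_x(R_x)$ almost surely, where $Q_x^G$ is the quantile function of $G_x$. The formula is jointly measurable, and it is constant on any set of treatments where $Z$ is constant. Furthermore,
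$$\mathbb E|Z_x-Z'_x|=\int_0^1|Q_x^G-Q_x|\,dr=\int|G_x-F_x|\,dy.$$
Integrating gives $\|Z-Z'\|=D(F,G)$. By (4), $S(G)\le S(F)+2D(F,G)$. Exchanging $F$ and $G$ finishes the proof. ∎

### Proof of Theorem 3

**(A) The identified set.** Every SCM that satisfies the assumptions and agrees with the observed distribution yields a compatible process.

Conversely, let $Z$ be compatible, and take $R$ from Lemma 2 with $G=F$. Keep the equations for $X$ and $W$. Let $U_Y$ carry the randomness of $R$, independently of $(U_X,U_W)$. Define $f_Y(x,w',U_Y)$ to be the $R_x$-quantile of the observed law of $Y$ given $(X,W)=(x,w')$. This SCM reproduces the observed distribution, satisfies Assumption 1, and has P-CPICE equal to $\Psi(Z)$.

The identified set is therefore the range of $\Psi$. Mixtures of compatible processes are compatible, and $\Psi$ is affine under mixing, so this range is an interval. Its supremum is $S$. Its minimum is $L$, by (1) and the process $Q_x(V)$ with a single uniform $V$.

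**(B) The dual formula.** Since $t_+=(t+|t|)/2$, every compatible $Z$ satisfies $\Psi(Z)=\Delta/2+\mathbb EJ(Z)$.

Let $\mathcal Q$ be the convex set of finitely supported distributions on $\mu$-integrable Borel functions. Each $q\in\mathcal Q$ defines a process with marginals $G^q_x(y)=\mathbb E_{f\sim q}\mathbb I(f(x)<y)$. We claim that
$$S-\frac\Delta2=\sup_{q\in\mathcal Q}\{\mathbb E_qJ-D(F,G^q)\}. \tag{5}$$

Given $q$, Lemma 2 and (4) provide a process $Z'$ compatible with $F$ such that $\mathbb EJ(Z')\ge\mathbb E_qJ-D(F,G^q)$. This proves "$\ge$".

For "$\le$", let $Z$ be compatible and let $\varepsilon>0$. Functions $\sum_i\mathbb I(\omega\in A_i)f_i(x)$, with $(A_i)$ a finite measurable partition, are dense in $L^1(\mathbb P\otimes\mu)$. Choose one within $\varepsilon$ of $Z$, and let $q$ be its law. By (4), $\mathbb E_qJ-D(F,G^q)\ge\mathbb EJ(Z)-2\varepsilon$. This proves (5).

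Now define
$$\mathcal L(\lambda,q)=\mathbb E_qJ+\iint\lambda\,(F-G^q)\,dy\,d\mu.$$
The unit ball of $L^\infty(\mu\otimes dy)$ is convex and weak-* compact. The function $\mathcal L$ is affine in each argument. It is weak-* continuous in $\lambda$, because $F-G^q$ is integrable.

Fan's (1953) minimax theorem permits exchanging the minimum and supremum of a biaffine function that is continuous in a variable ranging over a compact convex set. Hence
$$\min_\lambda\sup_q\mathcal L=\sup_q\min_\lambda\mathcal L.$$
The right side equals (5). On the left, the supremum may be restricted to point masses $q$. This gives (2).

**(C) The limit.** The partitions $\mathcal C_n$ are nested and generate the Borel sets. Martingale convergence gives $\int|F_x(y)-F^n_x(y)|\,d\mu\to0$ for each $y$. This quantity is at most $2\int|F_x(y)-\mathbb I(0<y)|\,d\mu$, which is integrable in $y$. Thus $e_n\to0$.

A vector $(\zeta_i)$ feasible for $V_n$ defines a process that is constant on cells and compatible with $F^n$. By Lemma 2, $V_n\le S+2e_n$.

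Conversely, let $Z$ be compatible with $F$, and let $Z^n$ equal $\int Z_x\,d\mu_i$ on $C_i$ and zero on null cells. Martingale convergence gives $d_n:=\|Z-Z^n\|\to0$. By (4), the marginals of $Z^n$ are within $d_n+e_n$ of $F^n$. Lemma 2 changes $Z^n$ into a process that is constant on cells and compatible with $F^n$. Therefore
$$V_n\ge\Psi(Z)-4d_n-2e_n.$$
Hence $\liminf_nV_n\ge S$. ∎

### Proof of Proposition 4

Apply Lemma 2 to nearly optimal vectors for $V_n$. This shows that $S$ is approached by compatible processes of the form $Z_x=Q_x(R_i)$ for $x\in C_i$, with each $R_i$ uniform.

Choose compact sets $K_i\subseteq C_i$ such that the integral of $\mathbb E|Y_x|$ against $\mu$ outside their union is below $\varepsilon$. Choose smooth functions $\theta_i:\mathbb R^p\to[0,\pi/2]$ with disjoint supports and $\theta_i=\pi/2$ on $K_i$. With an independent standard normal $N$, put
$$N_x=\sum_i\sin\theta_i(x)\,\Phi^{-1}(R_i)+\cos\Big(\sum_i\theta_i(x)\Big)N.$$
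At most one $\theta_i(x)$ is nonzero, so $N_x$ is standard normal. The process $Q_x(\Phi(N_x))$ is compatible, has smooth paths, and equals $Z$ on $\bigcup_iK_i$. By (4), its value is at least $\Psi(Z)-4\varepsilon$. ∎

### Proof of Theorem 5

Diagonal pairs contribute nothing to $\Psi$, so the Fréchet inequality gives $S\le U^\circ$.

Give the cells of $\mathcal C_n$ independent uniform variables $R_i$, and set $Z_x=Q_x(R_i)$ on $C_i$. A pair in different cells contributes $\iota$. Every pair of distinct points is eventually separated, so monotone convergence gives $S\ge I$.

For a Borel map $c:\Omega_X\to\{0,1\}$ and one uniform variable $V$, let $Z^c_x=Q_x(V)$ if $c(x)=0$, and $Z^c_x=Q_x(1-V)$ otherwise. Up to a null event, $Q_x(V)<y$ is equivalent to $V<F_x(y)$. Hence pairs of equal color contribute $\ell$, and pairs of different colors contribute $u$. That is,
$$\Psi(Z^c)=U^\circ-\int\mathbb I(c(x_0)=c(x_1))\,(u-\ell)\,d\kappa^\circ. \tag{6}$$

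As in the classical random-cut argument, color the cells of $\mathcal C_n$ by independent fair coins. The mean of (6) converges to $(U^\circ+L)/2$, since $\ell$ vanishes on the diagonal. This proves the remaining inequality. Example 3 shows that the constant is optimal. ∎

### Proof of Theorem 7

**(i)** If $\beta=0$, choose colorings whose monochromatic pairs have $\kappa^\circ$-measure tending to zero. Since $u-\ell$ is integrable, (6) gives $S=U^\circ$.

Now let $\beta>0$, and let the $F_x$ be continuous with common median $m$. Splitting the integral that defines $u$ at $m$ gives
$$u(x_0,x_1)=\mathbb E(m-Y_{x_0})_++\mathbb E(Y_{x_1}-m)_+.$$
For real $a,b$, checking the four possible positions relative to $m$ gives
$$(m-a)_++(b-m)_+-(b-a)_+=\min\{|a-m|,|b-m|\}\ \mathbb I\big(\mathbb I(a<m)=\mathbb I(b<m)\big).$$

Let $Z$ be compatible. Each realization defines a coloring $c(x)=\mathbb I(Z_x<m)$, whose monochromatic pairs have $\kappa^\circ$-measure at least $\beta$. Put
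$$\gamma(t)=\int\{F_x(m+t)-F_x(m-t)\}\,d\mu.$$
The event $\min\{|Z_{x_0}-m|,|Z_{x_1}-m|\}\le t$ has $\mathbb P\otimes\kappa^\circ$-measure at most $2\gamma(t)$. Therefore
$$U^\circ-\Psi(Z)\ge\int_0^\infty(\beta-2\gamma(t))_+\,dt.$$
The right side does not depend on $Z$. It is positive, because $\gamma(t)\to0$ as $t\to0$.

**(ii)** For a compatible $Z$, put $g_y(x)=\mathbb I(Z_x<y)-F_x(y)$. Then
$$\mathbb P(Z_{x_0}<y\le Z_{x_1})=F_{x_0}(y)\{1-F_{x_1}(y)\}-\mathbb E[g_y(x_0)g_y(x_1)]. \tag{7}$$
If $\kappa$ is of positive type, integrating first against $\kappa^\circ$ and then in $y$ gives $\Psi(Z)\le I$. Theorem 5 gives $S\ge I$, so $S=I$.

Otherwise, choose $g$ with $|g|\le1$ and $\int g(x_0)g(x_1)\,d\kappa^\circ<0$. Let $F_x=H$ for all $x$, with $H$ nondegenerate. Consider the Farlie–Gumbel–Morgenstern perturbations
$$F^\pm_x=H\pm g(x)H(1-H).$$
The maps $t\mapsto t\pm g(x)t(1-t)$ fix $0$ and $1$ and have derivative in $[0,2]$. Hence $F^+$ and $F^-$ are families. A fair mixture of processes compatible with them is compatible with $F$. By Theorem 5,
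$$S(F)\ge\frac{I(F^+)+I(F^-)}2=I(F)-\int H^2(1-H)^2\,dy\int g(x_0)g(x_1)\,d\kappa^\circ>I(F).\qquad∎$$

### Proof of Theorem 8

By Theorem 7(i), it suffices to show that $\beta=0$. This is a statement of Rokhlin type; see Miller (2008) and Conley and Kechris (2013) for measurable colorings. We give a direct proof using the sliding-window minimum of Schleimer et al. (2003).

Let $A$ be the Borel set of points whose iterates under $T$ are all distinct. The map $T$ sends each of $A$ and $A^c$ into itself, so we color the two sets separately.

**On $A^c$.** Each orbit reaches a cycle. Let $r(x)$ be the first time $r\ge0$ at which $T^rx$ is the lexicographically smallest point of that cycle. Put $c(x)=r(x)\bmod2$.

If $r(x)>0$, then $r(Tx)=r(x)-1$. If $r(x)=0$ and the cycle has length $q$, then $r(Tx)=q-1$. Thus $c(x)=c(Tx)$ can occur only on odd cycles. Fixed points are excluded from $\kappa^\circ$, and the other odd cycles form a null set by hypothesis.

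**On $A$.** Fix $N\ge2$, and order the cells of $\mathcal C_n$ uniformly at random. Among $x,Tx,\dots,T^{N-1}x$, let $T^{j(x)}x$ be the first point in the lowest cell visited. Put $c(x)=j(x)\bmod2$.

Suppose that $x,\dots,T^Nx$ lie in distinct cells. With probability $1-2/(N+1)$, the lowest of these cells contains neither $x$ nor $T^Nx$. In that case $j(Tx)=j(x)-1$, so the colors of $x$ and $Tx$ differ.

The $\pi_0$-measure of the points of $A$ for which these cells are not distinct tends to zero as $n\to\infty$. Averaging over the order therefore gives $\beta\le2/(N+1)$. Letting $N\to\infty$ yields $\beta=0$.

A nondecreasing map on a subset of $\mathbb R$ has monotone orbits, so its only cycles are fixed points. For a shift, the coloring $c(x)=\lfloor x/d\rfloor\bmod2$ separates every pair, and (6) gives attainment. ∎

### Proof of Theorem 9

Here $\kappa^\circ=\kappa$ and $h\le\mu$. For a compatible $Z$, define the deficit
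$$r(x_0,x_1)=u(x_0,x_1)-\mathbb E(Z_{x_1}-Z_{x_0})_+\ge0.$$
The identity $\min\{a,1-b\}-\min\{b,1-a\}=a-b$ gives
$$u(x_0,x_1)-u(x_1,x_0)=\mathbb EZ_{x_1}-\mathbb EZ_{x_0},$$
so $r$ is symmetric. By the arithmetic–geometric mean inequality,
$$U-\Psi(Z)=\iint r\,\frac{p_0(x_0)p_1(x_1)+p_1(x_0)p_0(x_1)}2\,d\mu\,d\mu\ \ge\ \iint r\,dh\,dh.$$
By (7), the last integral equals
$$\iint(u-\iota)\,dh\,dh+\int\mathbb E\Big(\int g_y\,dh\Big)^2dy.$$
This proves (3).

If $\pi_0=\pi_1$, then $h=\pi_0$ and $\kappa$ is of positive type. Theorem 7(ii) gives $S=I=\int\bar F(1-\bar F)\,dy$, which is equality in (3).

If the marginals are mutually singular, a Borel set separating them shows that $\beta=0$. Hence $S=U$.

Otherwise $h\ne0$. Let $E_y=\{x:0<F_x(y)<1\}$. If no $F_x$ is a point mass, each $x$ belongs to $E_y$ for a nondegenerate interval of values $y$. By Tonelli's theorem, $h(E_y)>0$ on a set of $y$ of positive length. Since $\min\{a,1-b\}>a(1-b)$ for $a,b\in(0,1)$, the correction in (3) is strictly positive. ∎

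### Proof of Theorem 10

We follow the long-code and influence-decoding scheme of Khot et al. (2007), with a test designed for prescribed marginals. Fix a large even integer $k$, and take a unique game with $\eta=1/k$. Let
$$\mathcal B=\Big\{b\in\{\pm1\}^k:\sum_jb(j)=0\Big\}.$$

**(A) Construction.** Outcomes take the values $\pm1/2$. There are two kinds of treatment levels.

- For a left vertex $a$, $z\in[k]^K$, and $s\in\{\pm1\}$, the level $(a,z,s)$ has outcome $s/2$ with probability $1/k$. In that event we call it *active*.
- For a right vertex $v$ and $\mathbf b\in\mathcal B^K$, the level $(v,\mathbf b)$ has a fair outcome.

To sample from $\kappa$, draw an edge $e=(a,v)$, a vector $z$, and a sign $s$, uniformly and independently. For $i\in[K]$, draw $b_i$ independently and uniformly from $\{b\in\mathcal B:b(z_i)=-s\}$. Define $\mathbf b^e$ by $b^e_{\sigma_e(i)}=b_i$. Then:

- with probability $1/3$, output $(x_0,x_1)=((a,z,-1),(a,z,1))$;
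- with probability $2/3$, output $((v,\mathbf b^e),(a,z,1))$ if $s=1$, and $((a,z,-1),(v,\mathbf b^e))$ if $s=-1$.

The gain $(Y_{x_1}-Y_{x_0})_+$ is zero or one. In the first case, it is one exactly when both levels are active. In the second, it is one exactly when $(a,z,s)$ is active and the other outcome is $-s/2$.

Every pair has $\ell=0$ and $u=1/k$, so $L=0$ and $U=1/k$. For fixed $k$ and $K$, the construction takes polynomial time.

**(B) Games of high value.** Let $\Lambda$ satisfy at least a $1-\eta$ fraction of the edges. Draw $\xi$ uniformly from $[k]$. Make $(a,z,s)$ active exactly when $z_{\Lambda(a)}=\xi$, and give $(v,\mathbf b)$ the outcome $b_{\Lambda(v)}(\xi)/2$. This process is compatible.

Pairs of the first kind have expected gain $1/k$. So do pairs of the second kind that come from a satisfied edge, because activity then implies
$$b^e_{\Lambda(v)}(\xi)=b_{\Lambda(a)}(z_{\Lambda(a)})=-s.$$
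Hence $S\ge(1-1/k)U$.

**(C) Games of low value.** Let the value be at most $\eta$, and let $Z$ be any compatible process. For each realization of $Z$, let $f_{a,s}(z)$ indicate that $(a,z,s)$ is active. Put
$$g_v(\mathbf b)=2Z_{(v,\mathbf b)},\qquad G_a(\mathbf b)=\mathbb E_{e\mid a}\,g_v(\mathbf b^e),\qquad (T_sG)(z)=\mathbb E[G(\mathbf b)\mid z,s].$$
Averaging over the realization and over $a,z,s$, we have
$$\Psi(Z)=\tfrac13\,\mathbb E\big[f_{a,1}f_{a,-1}+f_{a,s}(1-sT_sG_a)\big].$$

*The main term.* Let $m_a\in[-1,1]$ and $\alpha_\pm$ be the means of $G_a$ and $f_{a,\pm1}$ under the uniform distributions. Replace $T_sG_a$ by $m_a$ in the bracket. Its average over $z,s$ is then at most
$$\min\{\alpha_+,\alpha_-\}+\frac{1-m_a}2\alpha_++\frac{1+m_a}2\alpha_-\le\alpha_++\alpha_-.$$
Compatibility gives $\mathbb E\alpha_\pm=1/k$. Therefore
$$\Psi(Z)\le\frac2{3k}+\frac13\,\mathbb E\big[f_{a,s}\,|T_sG_a-m_a|\big]. \tag{8}$$

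*One coordinate.* The operator $T_s$ is the $K$-fold tensor power of
$$(t_s\phi)(j)=\mathbb E_{b\in\mathcal B}\big[\phi(b)(1-s\,b(j))\big].$$
This operator preserves constants. It also preserves means, because $\sum_jb(j)=0$.

The Gram matrix of the functions $b\mapsto b(j)$ has diagonal entries $1$ and off-diagonal entries $-1/(k-1)$. Its norm is $k/(k-1)$. With $\rho=(k-1)^{-1/2}$, every mean-zero $\phi$ therefore satisfies
$$\|t_s\phi\|_2^2=\frac1k\sum_j\big(\mathbb E[\phi(b)\,b(j)]\big)^2\le\rho^2\|\phi\|_2^2,\qquad\|t_s\phi\|_\infty\le\|\phi\|_2. \tag{9}$$

*All coordinates.* Write the orthogonal Hoeffding decomposition $G_a=\sum_{M\subseteq[K]}G_{a,M}$. Here $G_{a,M}$ depends only on the coordinates in $M$ and has mean zero in each of them. The squared norms of the components sum to at most one.

The functions $T_sG_{a,M}$ are again orthogonal, and (9) bounds their norms by $\rho^{|M|}\|G_{a,M}\|_2$. Hence
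$$T_sG_a-m_a=H_1+H_2,\qquad H_1=\sum_i(t_sG_{a,\{i\}})(z_i),\qquad\mathbb E_zH_2^2\le\rho^4.$$

Put $\tau_a=\max_i\|G_{a,\{i\}}\|_2^2$. The summands of $H_1$ are independent and centered. By (9), each is bounded by $\sqrt{\tau_a}$, and their variances sum to at most $\rho^2$. Thus
$$\mathbb E_zH_1^4\le3\rho^4+\tau_a\rho^2. \tag{10}$$

*Decoding.* Fix a realization. Label each $a$ by an index $i_a$ attaining $\tau_a$. Label each $v$ at random, choosing $j$ with probability at least $\|g_{v,\{j\}}\|_2^2$. This is possible because these numbers sum to at most one.

As functions on $\mathcal B$, we have $G_{a,\{i\}}=\mathbb E_{e\mid a}\,g_{v,\{\sigma_e(i)\}}$. Jensen's inequality gives
$$\mathbb E_a\tau_a\le\mathbb E_e\|g_{v,\{\sigma_e(i_a)\}}\|_2^2.$$
The right side is at most the expected fraction of satisfied edges, and hence at most $\eta\le\rho^2$. By (10), $\mathbb EH_1^4\le4\rho^4$.

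*The error term.* Over the whole probability space, $f_{a,s}(z)$ is an indicator with mean $1/k$. Hölder's inequality gives
$$\mathbb E\big[f_{a,s}|H_1+H_2|\big]\le k^{-3/4}\sqrt2\,\rho+k^{-1/2}\rho^2=O(k^{-5/4}).$$
By (8), $S\le(2/3+O(k^{-1/4}))U$, with an absolute implied constant. Taking $k$ large proves the discrete statement.

**(D) Continuous variables.** Number the levels by integers, and give every treatment in $[j,j+1)$ the outcome law of level $j$. Add one common uniform $\theta\in[0,1)$ to both interventions. This leaves $L$ and $U$ unchanged. It also leaves $S$ unchanged: each fixed $\theta$ yields a compatible discrete process, and each discrete process extends constantly over the intervals.

Next, convolve every outcome law with the uniform law on $[0,k^{-2}]$. This moves the family by at most $k^{-2}$ in the distance $D$. It therefore changes $S$ by at most $2k^{-2}$, by Lemma 2, and $U$ by at most $2k^{-2}$, by its definition. Convolution preserves $F_{x_0}\le F_{x_1}$, so $L$ remains zero. Since $U$ is of order $1/k$, the gap persists for large $k$. ∎

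### Proof of Proposition 11

Part (C) of the proof of Theorem 3 gives the lower bound, $e_n\to0$, and $V_n\to S$.

For the upper bound, let $Z$ be compatible. Draw $X_i\sim\mu_i$ independently of each other and of $Z$, and put $\zeta_i=Z_{X_i}$. This vector is feasible for $V_n$. For $i\ne j$,
$$\mathbb E(\zeta_j-\zeta_i)_+=\iint\mathbb E(Z_{x_1}-Z_{x_0})_+\,\mu_i(dx_0)\,\mu_j(dx_1).$$
The integrand lies in $[0,b-a]$. Replacing $\kappa$ by $\kappa^n$ and dropping the blocks $i=j$ therefore lowers $\Psi(Z)$ by at most $(b-a)t_n$. What remains is at most $V_n$.

Suppose that $\kappa\ll\mu\otimes\mu$. The density of $\kappa^n$ is the conditional expectation of the density of $\kappa$ on the product partition, so it converges in $L^1$. If $\mu$ is also atomless, then $\sum_i\kappa_{ii}\to\kappa\{x_0=x_1\}=0$. Thus $t_n\to0$.

The last assertion follows from Lemma 2, since $D(\hat F,F)\le(b-a)\sup_{x,y}|\hat F_x(y)-F_x(y)|$. ∎
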